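# How many sensors determine a nonlinear diffusion on a graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Needell and Tang proved that a $k$-bandlimited signal obeying the heat equation on a graph can be recovered from $O(k\log k)$ random space-time samples. We allow an arbitrary initial signal and a Lipschitz nonlinear perturbation of the dynamics. For every connected weighted graph we determine the worst-case number of fixed sensors needed to track such a system, up to constant factors and a constant rescaling of time. The answer is the least squared Frobenius norm of a matrix that approximates the heat kernel in operator norm and lies entrywise between zero and the heat kernel. With this many sensors, an explicit algorithm converges exponentially and is stable to noise and model error. With fewer, there is a single system that no choice of sensors determines. Sensors that are redrawn at random need only the ordinary bandwidth. The two counts are comparable on all planar graphs, and more generally on graphs with an excluded minor, whatever the edge weights. On a bounded-degree expander one randomly moving sensor suffices, while fixed sensors must occupy a positive fraction of the vertices.

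## 1. Introduction

### 1.1. Dynamical sampling of nonlinear diffusions over graphs

Heat, opinions and infections spread along the edges of a network, and usually only a few vertices can be watched. Dynamical sampling asks how many sensors are needed, where they should go, and how the state is recovered from their readings.

Huang, Needell and Tang [13] studied these questions for the heat equation $\dot x=-Lx$ with a $k$-bandlimited initial signal, where $L$ is the normalized Laplacian. They compared sensors that are drawn once and left in place (their regime 1) with sensors that are redrawn as time goes on (regimes 2 and 3). Their analysis needs the trajectory to stay in a known subspace of dimension $k$. A reaction term, or a small change in the evolution matrix, moves it out of that subspace.

We consider the systems
$$x_{\ell+1}=Ax_\ell+F_\ell(x_\ell),\qquad A=e^{-\Delta t L},\qquad x_0\in\mathbb R^n \text{ arbitrary}, \tag{1.1}$$
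where
$$|F_\ell(x)-F_\ell(x')|\le E\,|x-x'|\qquad\text{for all }\ell,\ x,\ x'. \tag{1.2}$$
Absolute values and inequalities are entrywise, so the nonnegative matrix $E$ bounds how strongly each vertex can influence each other vertex. We call $E$ a *majorant*, and we say that the system has *size* $\varepsilon$ if it has a majorant of spectral norm at most $\varepsilon$. Every Lipschitz reaction–diffusion equation has this form, with $\varepsilon$ as small as we wish once $\Delta t$ is small (Lemma 3.1).

Following Foias and Temam [10], a set $\Omega$ of vertices is *determining* for (1.1) if any two trajectories whose difference tends to zero on $\Omega$ have a difference tending to zero everywhere. Let $m(\varepsilon,\Delta t)$ be the least $m$ such that every system of size $\varepsilon$ has a determining set of at most $m$ vertices. Our goals are to compute this number for an arbitrary graph and to find how much is saved by moving the sensors.

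### 1.2. Summary of contributions

Let $k(t)$ be the number of eigenvalues of $L$ that are at most $1/t$. This is the bandwidth that survives diffusion for time $t$. We introduce the *positive bandwidth*
$$k_+(t)=\min\Big\{\|B\|_F^2:\ 0\le B\le e^{-tL},\ \ \|e^{-tL}-B\|\le \tfrac12\Big\}. \tag{1.3}$$
Without the entrywise constraint, this minimum would lie between $k(4t)/13$ and $k(t)/4$. The constraint turns out to measure the cost of keeping the sensors fixed.

1. **The number of fixed sensors.** For every graph and every $0<\varepsilon\le1/2000$,
$$c_\varepsilon\,k_+(C_\varepsilon\Delta t)\le m(\varepsilon,\Delta t)\le C\,k_+(\Delta t),$$
with constants independent of the graph (Theorem 4.2). The lower bound also applies to sensors that move on any deterministic schedule (Theorem 4.3).

2. **Reconstruction.** A regularized least squares update attains the upper bound, with exponential convergence and an absolute bound on the amplification of errors (Theorem 5.2). Random placement costs one logarithm. A single sensor set serves all local reaction terms with a given Lipschitz constant.

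3. **Random motion.** If the sensors are redrawn at each step, $k(\Delta t)$ of them suffice (Theorem 5.4).

4. **Geometry.** On graphs without a $K_h$ minor, $k_+(2400t)\le C_hk(t)$, with no assumption on degrees, weights or volume growth (Theorem 4.5). On hypercubes and expanders, $k_+$ can exceed $k$ by a power of $n$.

The constants are not optimized. The lower bound for general graphs uses a nonlocal perturbation. For purely local reactions we prove a matching bound for stable recovery on vertex-transitive graphs (Proposition 4.4). All proofs are in Section 7.

## 2. Related work

### 2.1. Dynamical sampling on graphs

The linear theory is developed in [3] and surveyed in [2]. The paper [13] extends the random sampling theorem of [20] to heat diffusions. Later work treats sensor placement under noise [1], sparse spectra [12] and frames in graph Paley–Wiener spaces [5]. These results concern linear evolution in a spectral subspace. For nonlinear networks there are methods based on Koopman linearization [23] and on learning from sentinel nodes [17]. We know of no earlier characterization of the number of sensors that is valid on every graph.

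### 2.2. Determining nodes

For dissipative partial differential equations, determining nodes were introduced in [10], estimated in [6], and used for reconstruction in [4]. Moving observers are studied in [11]. Those arguments use interpolation inequalities on Euclidean meshes, which a general graph does not have.

Two criteria are available on general networks. Feedback vertex sets are determining for all dissipative systems with a given dependency graph [9], but on an undirected graph they must cover every edge. Also, $\Omega$ is determining for an $\omega$-Lipschitz reaction if the restriction of $L$ to $\Omega^c$ has least eigenvalue above $\omega$. This is a Poincaré condition of the type used in [19]. On a regular graph it forces $|\Omega|\ge\omega(n-|\Omega|)$. On the three-dimensional torus, for comparison, our bound is $O(1+\omega^{3/2}n)$.

Several ideas below are borrowed. Splitting a positive kernel into a regular part and a remainder is a standard device for Markov chains [18]. The use of two norms goes back to Doeblin and Fortet [8]. Theorem 5.4 is a randomized Kaczmarz argument [21]. Sensors are selected with results from [7] and [22]. Theorem 4.5 applies Lee's separator theorem [14] to random walk trajectories, recursively as in [16].

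## 3. Preliminaries and Notation

### 3.1. Operators associated to graphs

Throughout, $\mathcal G$ is a connected undirected graph on $[n]$ with nonnegative weight matrix $W$ and degree matrix $D$. Put $N=D^{-1/2}WD^{-1/2}$, $L=I-N$ and $A_t=e^{-tL}$, so that $A=A_{\Delta t}$. The eigenvalues of $L$ are $0=\sigma_1<\sigma_2\le\dots\le\sigma_n$, with orthonormal eigenvectors $u_j$ and $u_1>0$. For $t>0$, the matrix $A_t$ is positive definite, has positive entries and has norm one.

The physical value of a signal at vertex $i$ is $x(i)/u_1(i)$. Thus $|x|\le\tau u_1$ says that all physical values are at most $\tau$ in magnitude, and the Euclidean norm of $x$ is their degree-weighted root mean square.

### 3.2. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. The symbols $|\cdot|$, $\le$, $\min$, $\max$ and $(\cdot)_+$ act entrywise. The coordinate vectors are $\delta_i$, and $x1_\Gamma$ is $x$ with its entries outside $\Gamma$ set to zero. We use freely that $|X|\le Y$ implies $\|X\|\le\|Y\|$. The letter $C$ denotes absolute constants.

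### 3.3. Reaction–diffusion equations

**Lemma 3.1.** *Let $f$ be continuous with $|f(t,x)-f(t,x')|\le K|x-x'|$, where $K\ge0$ and $\|K\|\le\omega$. At the times $\ell\Delta t$, the solutions of*
$$\dot x=-Lx+f(t,x) \tag{3.1}$$
*follow a system (1.1) with majorant $E=e^{\Delta t(K-L)}-A$. Moreover $\|E\|\le e^{\omega\Delta t}-1$.*

A reaction is *local* if its $i$th coordinate depends only on $t$ and $x(i)$. For a local $\omega$-Lipschitz reaction one can take $K=\omega I$.

## 4. Sampling of nonlinear diffusion fields

### 4.1. Properties of the positive bandwidth

Problem (1.3) is convex and can be solved by semidefinite programming.

**Proposition 4.1.**

(a) *The function $k_+$ is nonincreasing.*

(b) $\max\{\frac14,\frac1{13}k(4t)\}\le k_+(t)\le\operatorname{tr}A_{2t}$.

(c) *Let $0\le B\le A_t$ and $\|A_t-B\|\le1-\eta$, with $0<\eta<1$. For each integer $r\ge1$, the matrix $B_r=A_{rt}-(A_t-B)^r$ satisfies*
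$$0\le B_r\le A_{rt},\qquad \|A_{rt}-B_r\|\le(1-\eta)^r,\qquad \|B_r\|_F\le\|B\|_F/\eta .$$

### 4.2. The number of fixed sensors

The following is our main theorem.

**Theorem 4.2.** *Let $0<\varepsilon\le1/2000$ and $s=\lceil36/\varepsilon\rceil$. For every graph and every $\Delta t>0$,*
$$s^{-4}\,k_+(s^3\Delta t)\ \le\ m(\varepsilon,\Delta t)\ \le\ C\,k_+(\Delta t).$$

The upper bound comes from the algorithm of Section 5. The lower bound holds in a stronger form.

**Theorem 4.3.** *Let $0<\varepsilon\le1$, $s=\lceil36/\varepsilon\rceil$ and $m_0=s^{-4}k_+(s^3\Delta t)$.*

(i) *There is an autonomous system of size $\varepsilon$ such that, for every $\Omega$ with $|\Omega|\le m_0$, two distinct equilibria of the system agree on $\Omega$.*

(ii) *For every sequence of sets $\Omega_\ell$ with $|\Omega_\ell|\le m_0$, there is a time-dependent linear system of size $\varepsilon$ with a bounded trajectory such that $x_\ell=0$ on $\Omega_\ell$ for all $\ell$ and $\inf_\ell\|x_\ell\|>0$.*

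**Remarks.**

- In (i) the system is chosen before the sensors. Random placement and full knowledge of the dynamics therefore do not help.
- Part (ii) also defeats deterministic rules that choose the next positions from past readings. Apply it to the schedule that the rule produces when all readings are zero.
- If $k_+(t)\le C'k_+(2t)$ for all $t$, Theorem 4.2 gives $m(\varepsilon,\Delta t)$ up to a factor depending only on $\varepsilon$ and $C'$. When $k_+$ decays faster, the rescaling of time can matter.

On symmetric graphs, the same number of sensors is needed for stable recovery even if the reaction is local and the sensors are read continuously.

**Proposition 4.4.** *Let $\mathcal G$ be vertex-transitive, $\omega>0$, and $s\ge2$ an integer. If $|\Omega|\le k_+(2s^2/\omega)/12$, then there are $c_i\in[-\omega,\omega]$ such that $\dot x=-Lx+\operatorname{diag}(c)x$ has an equilibrium $w$ with $\|w\|\ge1/2$ and $|w|\le(2/s)u_1$ on $\Omega$.*

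Thus sensor noise bounded by $u_1/s$ makes the equilibria $0$ and $w$ indistinguishable.

### 4.3. Links between the positive bandwidth and the geometry of the graph

Planar graphs have no $K_5$ minor, and meshes on a fixed surface also exclude a complete minor. On such graphs the entrywise constraint in (1.3) costs only constants.

**Theorem 4.5.** *For every $h$ there is $C_h$ such that every weighted graph without a $K_h$ minor satisfies*
$$k_+(2400\,t)\le C_h\,k(t)\qquad\text{for all }t>0 .$$

Proposition 4.1(b) gives the reverse comparison.

On a regular graph, $A_t$ is the transition matrix of the continuous-time random walk. Let $V_\alpha(t)$ be the least $V$ such that every row of $A_t$ has $V$ entries with sum at least $\alpha$. This is the size of the set over which the walk has spread.

**Proposition 4.6.** *On a regular graph, $k_+(t)\ge n/(16V_{3/4}(t))$. On a vertex-transitive graph, also $k_+(t)\le n/V_{1/2}(t)$.*

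## 5. Reconstruction of trajectories from space-time samples

### 5.1. Fixed sensors

Fix a majorant $E$ with $\|E\|\le1/2000$. Let $B_0$ be a minimizer in (1.3) for $t=\Delta t$, and put
$$B=A^8-(A-B_0)^8,\qquad H=(A+E)^8-B .$$
By Proposition 4.1(c), these matrices are nonnegative and
$$\|B\|\le1,\qquad \|B\|_F^2\le4k_+(\Delta t),\qquad \|H\|\le2^{-8}+\big(1+\tfrac1{2000}\big)^8-1\le\tfrac1{100}. \tag{5.1}$$

Although $H$ has small norm, it may concentrate errors on the sensors, where they carry large weights. The sensors must therefore control all the products $H^jB$. Define
$$M=\sum_{j\ge0}50^{2j}\,H^j\big(BB^\top+u_1u_1^\top\big)(H^j)^\top .$$
By (5.1) and $k_+\ge1/4$, we have $1\le\|M\|\le3$ and $\operatorname{tr}M\le11k_+(\Delta t)$.

A *sampling matrix* $S\in\mathbb R^{m\times n}$ has rows that are positive multiples of coordinate vectors. The corresponding vertices are its *sensors*. We call $S$ *admissible* if
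$$\|M^{1/2}(S^\top S-I)M^{1/2}\|\le\tfrac1{64}. \tag{5.2}$$

**Lemma 5.1.**

(a) *There is an admissible $S$ with $m\le Ck_+(\Delta t)$.*

(b) *Draw $m$ vertices independently from $p(i)=M_{ii}/\operatorname{tr}M$, and give each drawn vertex $i$ the row $\delta_i^\top/\sqrt{mp(i)}$. If $0<\delta<1$ and $m\ge Ck_+(\Delta t)\log(8k_+(\Delta t)/\delta)$, then $S$ is admissible with probability at least $1-\delta$.*

The sensors are read every eighth step. Let $\Phi_\ell$ be the map that takes $x_{8(\ell-1)}$ to $x_{8\ell}$ in (1.1).

**Algorithm 1.** Start from any $\hat z_0$. Given the $\ell$th vector of weighted readings $y_\ell$, compute
$$\bar z=\Phi_\ell(\hat z_{\ell-1}),\qquad \hat c=\arg\min_{c\in\mathbb R^n}\ \|S(\bar z+Bc)-y_\ell\|^2+\tfrac1{64}\|c\|^2,\qquad \hat z_\ell=\bar z+B\hat c .$$

**Theorem 5.2.** *Let $S$ be admissible, and let (1.1) be any system with majorant $E$. Suppose that the true states $z_\ell$ and the readings satisfy*
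$$|z_\ell-\Phi_\ell(z_{\ell-1})|\le\tau_\ell u_1,\qquad y_\ell=S(z_\ell+\xi_\ell),\qquad |\xi_\ell|\le\tau_\ell u_1\ \text{ on the sensors}.$$
*Then for all $\ell$,*
$$\|z_\ell-\hat z_\ell\|\le2^{-\ell}(1+\|S\|)\,\|z_0-\hat z_0\|+14\sum_{j=1}^{\ell}2^{j-\ell}\tau_j .$$
*In particular, the sensors form a determining set.*

Lemma 3.1, Lemma 5.1 and Theorem 4.5 give the following consequence.

**Corollary 5.3.** *Let $\omega>0$ and $\Delta t=1/(2500\,\omega)$. On every graph there is one set of at most $Ck_+(\Delta t)$ sensors for which Theorem 5.2 holds for all equations (3.1) with a local $\omega$-Lipschitz reaction. On a planar graph, at most $C\,\#\{j:\sigma_j\le C\omega\}$ sensors are used.*

### 5.2. Randomly moving sensors

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(u_1,\dots,u_k)$, and let $p(i)=\Pi_{ii}/k$ be the optimal distribution of [20]. As in regime 2 of [13], draw $m$ new independent vertices $i_1,\dots,i_m$ from $p$ at each step. Put $Q_\ell=\frac1m\sum_a\delta_{i_a}\delta_{i_a}^\top/p(i_a)$ and
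$$\hat x_{\ell+1}=A\hat x_\ell+F_\ell(\hat x_\ell)+\theta A\Pi Q_\ell(x_\ell+\xi_\ell-\hat x_\ell).$$
This update uses the noisy state only at the drawn vertices.

**Theorem 5.4.** *Let $0<\theta<1$. Suppose that $e^{-\Delta t\sigma_j}\le1-\theta$ for all $j>k$, that the system has size $\theta/2$, and that $m\ge8\theta k$. If the trajectory and the noise do not depend on the draws and $\|\xi_\ell\|\le\tau$, then*
$$\mathbb E\|x_\ell-\hat x_\ell\|^2\le(1-\theta/4)^\ell\,\|x_0-\hat x_0\|^2+9\tau^2 .$$

With $\theta=1/8$, we see that $k(\Delta t)$ moving sensors track every system of size $1/16$.

## 6. Comparison of the sampling regimes

Up to constants and rescaling of time, fixed sensors cost $k_+$, and randomly moving sensors cost at most $k$.

| Graph | $k(t)$ | $k_+(t)$ |
|---|---|---|
| No $K_h$ minor, any weights | $k(t)$ | comparable, after rescaling $t$ |
| Torus of fixed dimension $d$, equal sides, $t\ge1$ | $\asymp1+nt^{-d/2}$ | $\asymp1+nt^{-d/2}$ |
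| Hypercube $\{0,1\}^d$, $t=ad$, $a>0$ fixed | $(\log n)^{O(1)}$ | $n^{I(a)+o(1)}$ |
| $d$-regular expander, $d$ and $t>1/\sigma_2$ fixed | $1$ | $\asymp n$ |

The second row follows from Proposition 4.1(b) and the explicit spectrum.

On the hypercube, the walk flips the coordinates independently, each with probability $(1-e^{-2a})/2$. The law of large numbers and Proposition 4.6 give $I(a)=1-h_2\big((1-e^{-2a})/2\big)$, where $h_2$ is the binary entropy. This is the Shannon capacity of the corresponding binary channel. The heat trace $(1+e^{-4a})^d$ has a strictly larger exponent, so neither bound in Proposition 4.1(b) is sharp here.

In the last row, the walk makes at most $4t$ jumps with probability at least $3/4$. Hence $V_{3/4}(t)\le d^{4t+1}$. By Theorems 4.3 and 5.4, fixed or deterministically moving sensors need order $n$ vertices in the worst case, while one randomly moving sensor is enough.

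## 7. Proofs

### 7.1. Elementary properties

**Proof of Lemma 3.1.** The difference $w$ of two solutions satisfies
$$w(t)=A_tw(0)+\int_0^tA_{t-r}\,g(r)\,dr,\qquad |g|\le K|w| .$$
Iterating this formula and using $A_r\ge0$ gives $|w(t)|\le e^{t(K-L)}|w(0)|$. Therefore
$$|w(t)-A_tw(0)|\le\int_0^tA_{t-r}Ke^{r(K-L)}\,dr\;|w(0)|=\big(e^{t(K-L)}-A_t\big)|w(0)| .$$
The integral is a nonnegative matrix of norm at most $\int_0^t\omega e^{\omega r}dr=e^{\omega t}-1$. The same argument applies from any starting time. ∎

**Proof of Proposition 4.1.** (a) If $B$ is feasible at time $t$, then $BA_r$ is feasible at time $t+r$, and $\|BA_r\|_F\le\|B\|_F$.

(b) The matrix $B=A_t$ is feasible. Any feasible $B$ has $\|Bu_j\|\ge e^{-t\sigma_j}-\frac12$, so $\|B\|_F^2\ge\sum_j(e^{-t\sigma_j}-\frac12)_+^2$. The first term is $1/4$, and $(e^{-1/4}-\frac12)^2>1/13$.

(c) Put $R=A_t-B$. Then $0\le R^r\le A_{rt}$, and $B_r=\sum_{j=0}^{r-1}R^jBA_t^{\,r-1-j}$ by telescoping. The $j$th term has Frobenius norm at most $(1-\eta)^j\|B\|_F$. ∎

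**Proof of Proposition 4.6.** A feasible $B$ has $\mathbf 1^\top B\mathbf 1\ge n/2$. In each row of $A_t$, mark $V_{3/4}(t)$ entries with sum at least $3/4$. The unmarked entries of $B$ sum to at most $n/4$, so the marked ones sum to at least $n/4$. By Cauchy–Schwarz, $\|B\|_F^2\ge(n/4)^2/(nV_{3/4}(t))$.

On a vertex-transitive graph, the rows of $A_t$ are permutations of each other. Let $V=V_{1/2}(t)$, and let $y\le1/V$ be the $V$th largest entry of a row. Obtain $B$ from $A_t$ by setting the entries larger than $y$ to zero. Then $A_t-B$ is symmetric with row sums below $1/2$, so $B$ is feasible. Also $\|B\|_F^2\le ny$. ∎

### 7.2. Reconstruction

**Proof of Lemma 5.1.** (a) We use the following theorem of Cohen, Nelson and Woodruff [7]. If $\|X\|\le1$, $\|X\|_F^2\le r$, $r\ge1$ and $0<\alpha<1$, then there is a diagonal matrix $S$ with $O(r/\alpha^2)$ nonzero entries such that $\|X^\top S^\top SX-X^\top X\|\le\alpha$. Apply it with $X=(M/3)^{1/2}$, $r=4k_+(\Delta t)$ and $\alpha=1/192$. Then take absolute values and delete the zero rows of $S$.

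(b) The matrix in (5.2) is a sum of $m$ independent centered symmetric matrices. Each has norm at most $b=\operatorname{tr}M/m$, and the sum of their variances is $\preceq bM$. Put $v=b\|M\|\le3b$. The matrix Bernstein inequality with intrinsic dimension [22, Theorem 7.7.1] says that, for $\alpha\ge\sqrt v+b/3$, the norm of the sum exceeds $\alpha$ with probability at most
$$8\,\frac{\operatorname{tr}M}{\|M\|}\exp\Big(-\frac{\alpha^2/2}{v+b\alpha/3}\Big).$$
Take $\alpha=1/64$ and use $\operatorname{tr}M\le11k_+(\Delta t)$. ∎

**Proof of Theorem 5.2.** *Step 1: the dynamics.* If $d_j$ is the difference of two trajectories of (1.1) after $j$ steps, induction gives
$$|d_j|\le(A+E)^j|d_0|,\qquad |d_j-A^jd_0|\le\big((A+E)^j-A^j\big)|d_0| .$$
Since $A^8-B\ge0$, it follows that
$$|\Phi_\ell(x)-\Phi_\ell(x')-B(x-x')|\le H|x-x'|. \tag{7.1}$$

*Step 2: a second norm.* If $XX^\top\preceq M$, then $X=M^{1/2}Y$ with $\|Y\|\le1$. So (5.2) gives $\|X^\top(S^\top S-I)X\|\le1/64$. Apply this to $X=50^jH^jB$ and $X=50^jH^ju_1$, which have norm at most one. For all $c$ and all $j\ge0$ we obtain
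$$\|Bc\|^2\le\|SBc\|^2+\tfrac1{64}\|c\|^2,\qquad 50^j\|SH^jB\|\le2,\qquad 50^j\|SH^ju_1\|\le2. \tag{7.2}$$
Define
$$\|v\|_*=\sup_{j\ge0}\,50^j\big\|SH^j|v|\big\| .$$
Since $S$ and $H$ are nonnegative, this is a seminorm that is monotone in $|v|$. By (5.1), (7.2) and $|Bc|\le B|c|$,
$$\|Sv\|\le\|v\|_*\le\|S\|\,\|v\|,\qquad \big\|H|v|\big\|_*\le\tfrac1{50}\|v\|_*,\qquad \|Bc\|_*\le2\|c\|,\qquad \|u_1\|_*\le2 .$$

*Step 3: one update.* Let $w=z_{\ell-1}-\hat z_{\ell-1}$, $w^+=z_\ell-\hat z_\ell$ and $\tau=\tau_\ell$. By (7.1), $z_\ell-\bar z=Bw+v$ with $|v|\le H|w|+\tau u_1$. Hence
$$\|v\|\le\tfrac1{100}\|w\|+\tau,\qquad \|v\|_*\le\tfrac1{50}\|w\|_*+2\tau .$$
Let $Zc=(SBc,\ c/8)$. The vector $Z\hat c$ is the orthogonal projection onto the range of $Z$ of
$$(y_\ell-S\bar z,\ 0)=Zw+(Sv+S\xi_\ell,\ -w/8).$$
So $c=w-\hat c$ satisfies
$$\|Zc\|\le a:=\tfrac18\|w\|+\tfrac1{50}\|w\|_*+4\tau .$$
By (7.2), $\|Bc\|\le a$. Also $\|c\|\le8a$, so $\|Bc\|_*\le16a$. Since $w^+=Bc+v$,
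$$\begin{aligned}\|w^+\|+\tfrac18\|w^+\|_*&\le3a+\|v\|+\tfrac18\|v\|_*\\&\le\big(\tfrac38+\tfrac1{100}\big)\|w\|+\tfrac1{16}\|w\|_*+14\tau\\&\le\tfrac12\big(\|w\|+\tfrac18\|w\|_*\big)+14\tau .\end{aligned}$$
Iterating proves the error bound.

Finally, let $x$ and $x'$ be trajectories whose difference tends to zero on the sensors. Run the algorithm with $\hat z_0=x'_0$ and $y_\ell=Sx'_{8\ell}$. It returns $\hat z_\ell=x'_{8\ell}$. The same data are readings of $z_\ell=x_{8\ell}$ with $\tau_\ell\to0$, so $x_{8\ell}-x'_{8\ell}\to0$. Step 1 controls the intermediate times. ∎

Together with Lemma 5.1(a), this proves the upper bound in Theorem 4.2.

**Proof of Theorem 5.4.** Put $w_\ell=x_\ell-\hat x_\ell$ and condition on the draws before step $\ell$. We have $\mathbb EQ_\ell=I$ and $\|A(I-\theta\Pi)\|\le1-\theta$. So the conditional mean of $w_{\ell+1}$ has norm at most $(1-\theta/2)\|w_\ell\|+\theta\tau$. By convexity, its squared norm is at most $(1-\theta/2)\|w_\ell\|^2+2\theta\tau^2$.

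For a fixed vector $v$,
$$\mathbb E\|\Pi(Q_\ell-I)v\|^2\le\frac1m\sum_i\frac{\Pi_{ii}\,v(i)^2}{p(i)}=\frac km\|v\|^2 .$$
The conditional variance of $w_{\ell+1}$ is therefore at most $\frac\theta8\|w_\ell+\xi_\ell\|^2\le\frac\theta4(\|w_\ell\|^2+\tau^2)$. Thus $\mathbb E\|w_{\ell+1}\|^2\le(1-\frac\theta4)\mathbb E\|w_\ell\|^2+\frac94\theta\tau^2$, and we iterate. ∎

### 7.3. Two lemmas

The first lemma turns a large positive bandwidth into a positive profile $\rho$ of large mass. The profile is almost invariant under the heat flow, yet a typical vertex receives almost all of its heat from a set of mass at most one.

**Lemma 7.1.** *Let $P=A_T$ with $T>0$, and let $0<\eta<1$. There are vectors $\rho>0$ and $b\ge0$ and sets $\Gamma_i\subset[n]$, $i\in[n]$, such that, with $\nu=\|\rho\|^2$:*

(a) $P\rho=(1-\eta)\rho+b$, $\ \langle\rho,b\rangle\le\eta\nu$ *and* $\|b\|^2\le2\eta\nu$;

(b) $k_+(rT)\le\nu/\eta$ *for every integer $r$ with* $(1-\eta)^r\le\frac12$;

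(c) $\|\rho1_{\Gamma_i}\|^2\le1$ *and* $\big(P(\rho1_{\Gamma_i^c})\big)(i)\le2b(i)$ *for every $i$.*

*Proof.* Maximize the continuously differentiable function
$$J(\rho)=\sum_{i,j}\int_0^{\rho(i)\rho(j)}(P_{ij}-y)_+\,dy-(1-\eta)\|\rho\|^2$$
over $\rho\ge0$. The sum is bounded, so a maximizer exists. It is nonzero because $J(\tau u_1)=\eta\tau^2+O(\tau^4)$ as $\tau\to0$.

Put $R=(P-\rho\rho^\top)_+$. The gradient of $J$ is $2R\rho-2(1-\eta)\rho$. If $\rho(i)=0$, its $i$th entry would be $2(P\rho)(i)>0$, contradicting maximality. Hence $\rho>0$ and $R\rho=(1-\eta)\rho$. Since $R$ is symmetric and nonnegative with a positive eigenvector, $\|R\|=1-\eta$.

Let $B=P-R=\min(P,\rho\rho^\top)$ and $b=B\rho$. Then $P\rho=(1-\eta)\rho+b$. The inequalities in (a) follow from $\langle\rho,P\rho\rangle\le\nu$ and from $(1-\eta)^2\nu+\|b\|^2\le\|P\rho\|^2\le\nu$. Next, $\|B\|_F^2\le\langle\rho,B\rho\rangle\le\eta\nu$, so Proposition 4.1(c) gives (b).

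If $b(i)\le\rho(i)$, put $\Gamma_i=\{j:P_{ij}>\rho(i)\rho(j)\}$. Then
$$b(i)=\rho(i)\,\|\rho1_{\Gamma_i}\|^2+\big(P(\rho1_{\Gamma_i^c})\big)(i),$$
which gives (c). If $b(i)>\rho(i)$, put $\Gamma_i=\emptyset$ and note that $(P\rho)(i)\le\rho(i)+b(i)\le2b(i)$. ∎

**Lemma 7.2.** *Fix $T>0$. For $f\ge0$, let $f^*=\max\big(f,\ \sup_{T/2\le r\le T}A_rf\big)$. Then $\|f^*\|^2\le3\|f\|^2$.*

*Proof.* The supremum is at most $A_Tf+\int_{T/2}^T|LA_rf|\,dr$. Since $\|LA_r\|\le1/(er)$, its norm is at most $(1+e^{-1}\ln2)\|f\|\le\sqrt2\,\|f\|$. ∎

### 7.4. Lower bounds

**Proof of Theorem 4.3.** Apply Lemma 7.1 with $P=A^s$ and $\eta=s^{-2}$. Part (b) with $r=s^2$ gives $m_0\le\nu/s^2$. By (a), for $0\le j\le s$,
$$\|\rho-A^j\rho\|^2\le\langle\rho,(I-P)\rho\rangle\le\nu/s^2. \tag{7.3}$$

*Step 1: a hidden trajectory.* Let $|\Omega_\ell|\le m_0$, and put $\Omega_\ell=\Omega_0$ for $\ell<0$. Let $v_\ell$ be $\rho$ with its entries in $\bigcup_{i\in\Omega_\ell}\Gamma_i$ set to zero. By (c),
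$$\|\rho-v_\ell\|^2\le\nu/s^2,\qquad Pv_\ell\le2b\ \text{ on }\Omega_\ell. \tag{7.4}$$
Define
$$g_\ell=\min_{0\le j<s}A^{s-j}v_{\ell+j},\qquad w_\ell=\frac1s\sum_{j=0}^{s-1}A^jg_{\ell-j},\qquad x_\ell=w_\ell1_{\Omega_\ell^c}.$$
Since $g_{\ell-j}\le A^{s-j}v_\ell$, we have $0\le w_\ell\le Pv_\ell$. Hence $0\le w_\ell-x_\ell\le2b$. Also $0\le g_\ell\le P\rho$, and
$$w_{\ell+1}-Aw_\ell=\tfrac1s\,(g_{\ell+1}-Pg_{\ell+1-s}).$$
It follows that
$$|x_{\ell+1}-Ax_\ell|\le\beta:=\tfrac1s(P\rho+P^2\rho)+2b+2Ab. \tag{7.5}$$
The vector $\beta$ does not depend on the sensors. By (a), $\|\beta\|\le(2+4\sqrt2)\sqrt\nu/s\le8\sqrt\nu/s$.

*Step 2: the trajectory stays large.* By (7.3) and (7.4), each of the $s$ vectors in the definition of $g_\ell$ is within $2\sqrt\nu/s$ of $\rho$. Summing the squared distances gives $\|\rho-g_\ell\|^2\le4\nu/s$. Using (7.3) again, and $s\ge36$,
$$\|\rho-x_\ell\|\le\Big(\frac2{\sqrt s}+\frac1s+\frac{2\sqrt2}s\Big)\sqrt\nu\le\frac{\sqrt\nu}2 .$$
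In particular,
$$\nu/2\le\langle\rho,x_\ell\rangle\le3\nu/2. \tag{7.6}$$
Put $E=2\beta\rho^\top/\nu$. Then $\|E\|\le16/s\le\varepsilon$.

*Step 3: proof of (ii).* By (7.5) and (7.6), the linear maps
$$F_\ell(x)=\frac{\langle\rho,x\rangle}{\langle\rho,x_\ell\rangle}\,(x_{\ell+1}-Ax_\ell)$$
have majorant $E$. The sequence $x_\ell$ is a trajectory with the required properties.

*Step 4: proof of (i).* List all sets of at most $m_0$ vertices as $\Omega^1,\Omega^2,\dots$. For the constant schedule $\Omega^j$, Step 1 gives a constant sequence $x^j$. Choose a multiple $y^j$ of $u_1$ with $\langle\rho,y^j\rangle=2j\nu$. By (7.6), the numbers
$$\langle\rho,y^1\rangle,\quad \langle\rho,y^1+x^1\rangle,\quad \langle\rho,y^2\rangle,\quad \langle\rho,y^2+x^2\rangle,\quad\dots$$
increase with gaps of at least $\nu/2$.

Let $\Psi:\mathbb R\to\mathbb R^n$ take the values $0,\ (I-A)x^1,\ 0,\ (I-A)x^2,\dots$ at these numbers. Extend it linearly between them and by constants outside their range. By (7.5), $|\Psi'|\le2\beta/\nu$. So $F(x)=\Psi(\langle\rho,x\rangle)$ has majorant $E$. Both $y^j$ and $y^j+x^j$ are fixed points of $x\mapsto Ax+F(x)$. They are distinct and agree on $\Omega^j$. ∎

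Part (i) gives the lower bound in Theorem 4.2, which is now proved.

**Proof of Proposition 4.4.** Let $T=2s/\omega$ and $P=A_T$. By transitivity, we can choose $y>0$ so that every row of $B=\min(P,y\mathbf 1\mathbf 1^\top)$ sums to $1/s$. Then $\|P-B\|=1-1/s$ and $\|B\|_F^2\le ny/s$. Proposition 4.1(c) gives $k_+(sT)\le nys$.

The set $\Gamma_i=\{j:P_{ij}>y\}$ has at most $1/(sy)\le n/k_+(sT)$ elements, and $(P1_{\Gamma_i^c})(i)\le1/s$. Thus $\Gamma=\bigcup_{i\in\Omega}\Gamma_i$ has at most $n/12$ elements. Put
$$g=\mathbf 1-(1_\Gamma)^*,\qquad v=\frac1s\mathbf 1+\frac2T\int_0^{T/2}A_rg\,dr .$$
Then $0\le g\le\mathbf 1$. By Lemma 7.2 and Cauchy–Schwarz, $g$ has mean at least $1/2$, and hence so does $v$.

For $0\le r\le T/2$ we have $g\le A_{T-r}1_{\Gamma^c}$, so $A_rg\le P1_{\Gamma^c}$. Hence $v\le2/s$ on $\Omega$. Finally,
$$|Lv|=\frac2T\,|g-A_{T/2}g|\le\frac\omega s\mathbf 1\le\omega v .$$
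Take $c_i=(Lv)(i)/v(i)$ and $w=v/\sqrt n$. ∎

### 7.5. Graphs with an excluded minor

We use two published results.

- **Separators** [14, Theorem 1]. For each $h$ there is $c_h\ge1$ with the following property. Let $\mathcal H$ be the intersection graph of a finite family of connected vertex sets in a graph without a $K_h$ minor. If $\mathcal H$ has $a\ge2$ vertices and $e$ edges, then one can delete at most $c_h\sqrt e$ of its vertices so that each remaining component has at most $2a/3$ vertices.
- **Disjoint supports** [15, Lemma 2.1]. If $p$ nonzero v with disjoint supports have Rayleigh quotients at most $\lambda$ for $L$, then $\sigma_p\le2\lambda$.

**Proof of Theorem 4.5.** We construct a large measure on walks under which walks rarely meet. Separators then group the walks into many disjoint sets, each of which traps heat.

Put $T=800t$, and apply Lemma 7.1 with $P=A_T$ and $\eta=1/4$. By (b), $k_+(2400t)\le4\nu$. It remains to bound $\nu$ by a multiple of $k(t)$.

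*Step 1: passing to the resolvent.* Let $f_i=\rho1_{\Gamma_i}$. By (a) and (c),
$$\sum_i\rho(i)\,(Pf_i)(i)\ge\langle\rho,P\rho\rangle-2\langle\rho,b\rangle\ge\nu/2. \tag{7.7}$$
In the notation of Lemma 7.2, put
$$\varphi=\rho^*,\qquad \bar\nu=\|\varphi\|^2,\qquad Y_i=\{z:f_i^*(z)\ge\varphi(z)/12\}.$$
Then $\nu\le\bar\nu\le3\nu$ and $\|\varphi1_{Y_i}\|^2\le432$. Since $f_i^*\le\varphi$, for $0\le r\le T/2$ we have
$$Pf_i\le A_rf_i^*\le A_r(\varphi1_{Y_i})+\tfrac1{12}A_r\varphi .$$
Insert this in (7.7) and use $\rho\le\varphi$. We obtain $\sum_i\varphi(i)\big(A_r(\varphi1_{Y_i})\big)(i)\ge\nu/4$. Now let
$$G=\big(I+\tfrac T2L\big)^{-1}=\frac2T\int_0^\infty e^{-2r/T}A_r\,dr .$$
Keeping only $r\le T/2$ in the integral gives
$$\sum_i\varphi(i)\,\big(G(\varphi1_{Y_i})\big)(i)\ge(1-e^{-1})\,\nu/4\ge\bar\nu/20. \tag{7.8}$$

*Step 2: a measure on walks.* With $q=T/(T+2)$, we have $G=(1-q)\sum_{\ell\ge0}q^\ell N^\ell$. Give a walk $(z_0,\dots,z_\ell)$ in $\mathcal G$, where $\ell\ge0$, the mass
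$$(1-q)\,q^\ell\,\varphi(z_0)\,N_{z_0z_1}\cdots N_{z_{\ell-1}z_\ell}\,\varphi(z_\ell).$$
This measure is invariant under reversal. Its total mass is $\langle\varphi,G\varphi\rangle\le\bar\nu$. Among the walks that begin with a given segment ending at $z$, the fraction of the mass that ends in $Y_i$ is
$$\theta_i(z)=\frac{\big(G(\varphi1_{Y_i})\big)(z)}{(G\varphi)(z)} .$$
Let $Z_i=\{z:\theta_i(z)\ge1/40\}$. Call a walk starting at $i$ *confined* if all its vertices lie in $Z_i$.

Classify the unconfined walks from $i$ by their segment up to the first vertex outside $Z_i$. In each class, less than $1/40$ of the mass ends in $Y_i$. By (7.8), the confined walks therefore have total mass at least $\bar\nu/20-\bar\nu/40=\bar\nu/40$.

Next classify all walks that meet $Z_i$ by their segment up to the first visit. At least $1/40$ of their mass ends in $Y_i$. Reverse these walks and apply the same argument again. It follows that at least $1/1600$ of the mass meeting $Z_i$ has both ends in $Y_i$. Hence the walks meeting $Z_i$ have mass at most
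$$1600\,\langle\varphi1_{Y_i},G(\varphi1_{Y_i})\rangle\le\kappa:=10^6 .$$
In particular, each confined walk meets walks of total mass at most $\kappa$.

*Step 3: separating the walks.* For a connected set $X\subset[n]$, let $\mu_X$ be the mass of the confined walks with vertex set $X$. Take $\lfloor\Lambda\mu_X\rfloor$ copies of each $X$, and let $\mathcal H$ be their intersection graph. For a large enough integer $\Lambda$, it has at least $\Lambda\bar\nu/50$ vertices. Its maximum degree is at most $\Lambda\kappa$.

Put $a_0=144c_h^2\Lambda\kappa$. As long as some component has $a>a_0$ vertices, delete from it a separator of size at most $c_h\sqrt{a\Lambda\kappa}$. Charge $c_h\sqrt{\Lambda\kappa/a}$ to each of its $a$ vertices. The successive components containing a given vertex shrink by a factor of at least $3/2$. So the total charge to each vertex is at most
$$\frac1{12}\sum_{j\ge0}(2/3)^{j/2}<\frac12 .$$
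Thus at least $\Lambda\bar\nu/100$ vertices of $\mathcal H$ survive, in components of sizes $a_j\le a_0$, $j\ge1$. Let $U_j\subset[n]$ be the union of the sets in the $j$th component. The sets $U_j$ are pairwise disjoint.

*Step 4: counting eigenvalues.* Let $L_j$ be the principal submatrix of $L$ on $U_j$, and put $G_j=(I+\frac T2L_j)^{-1}$. The walks contained in $U_j$ have mass $\langle\varphi|_{U_j},G_j\varphi|_{U_j}\rangle$. Hence
$$a_j\le\Lambda\,\|G_j\|\,\|\varphi1_{U_j}\|^2 .$$
By disjointness, the components with $\|G_j\|<1/200$ contain at most $\Lambda\bar\nu/200$ vertices in total. The number $p$ of the other components therefore satisfies
$$p\ge\frac{\Lambda\bar\nu}{200\,a_0}\ge\frac{\nu}{28800\,c_h^2\kappa}.$$
For each of these components, $L_j$ has an eigenvalue at most $398/T$. The corresponding eigenvectors, extended by zero, have disjoint supports. So $\sigma_p\le796/T<1/t$, and $k(t)\ge p$. ∎
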